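# Robust Invariance with Uncertainty Preview for Discrete-Time Non-Expansive Linear Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a linear switched system that no feedback switching law can keep bounded may be kept bounded when the uncertainty is known in advance. We consider modes that do not increase a common quadratic norm, and an additive uncertainty that ranges in a compact neighbourhood of the origin. For this class, we prove that a compact robust control invariant set containing the origin exists under infinite preview if and only if the average of the mode matrices is Schur stable. When this test is passed but feedback fails, the effect of a long finite preview depends on a matrix algebra associated with the modes. The best worst-case peak of the state over $T$ steps has order $\sqrt T$ if the algebra has a repeated irreducible component, is $O(\log T)$ otherwise, and is bounded if there is only one component. The main tool is an extension of the Bárány–Grinberg theorem on signed sums to choices that depend on all earlier choices. A load-balancing case study shows that the logarithmic rate is attained.

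## 1. Introduction

In many control problems, the only available action is to select, at each time, one of finitely many configurations of the plant (Liberzon, 2003). Stabilising switching laws for linear modes can be designed through Lyapunov inequalities (Geromel and Colaneri, 2006; Lin and Antsaklis, 2009) or through set-theoretic methods (Blanchini and Miani, 2015). The latter characterise stabilisability in the absence of uncertainty (Fiacchini and Jungers, 2014) and have been extended to uncertain systems (Anderson et al., 2024).

Anderson, Hernandez-Vargas and Giordano (2025) recently gave attractivity certificates for robust control invariant sets of uncertain switched systems. Three orders of play appear in their work. In their domain of attraction (Definition 2), one switching sequence serves all uncertainty sequences. In their recursion for controllable sets, modes and uncertainties alternate. In the proof of their Proposition 2, the switching sequence is selected after the uncertainty sequence. Their decrease condition yields a feedback law, so this last freedom is not needed there. It does, however, suggest a question: *can choosing the switching after the uncertainty create an invariant set where feedback admits none, and how far ahead must one see?*

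For linear modes, the question concerns marginal systems. If the norm of every state can be halved by one of finitely many switching sequences, feedback already keeps the state bounded. If some state has no bounded uncertainty-free trajectory, a single pulse defeats any preview. We study a basic class that contains systems between these extremes: modes that do not increase a common quadratic energy, such as lossless modes.

Invariant sets with preview were studied by Liu and Ozay (2021), whose augmented system we adopt. They give general inner and outer bounds, and exact formulas for linear systems in Brunovsky form.

The results closest to ours come from discrepancy theory. With the two modes $\pm I$, switching amounts to attaching a sign to each uncertainty vector. An adversary can force growth of order $\sqrt T$ if the signs are chosen online in dimension at least two, whereas signs chosen offline keep all partial sums bounded (Spencer, 1977). More generally, Bárány and Grinberg (1981) consider subsets of the unit ball of $\mathbb R^n$ whose convex hulls contain the origin, and select one vector from each so that all partial sums have norm at most $2n$. Ambrus and Bozzai (2023) and Niles-Weed et al. (2026) give sharper bounds for related selection problems.

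The Bárány–Grinberg theorem settles the case of infinite preview when the set of modes is itself a finite group. It requires the available choices to be fixed beforehand, and this fails for general modes, where each decision changes the effect of all later ones. Results on trees (Bansal et al., 2021; Kulkarni et al., 2023) address a different task, that of signing all paths at once, and their bounds grow with the size of the tree. We are not aware of a horizon-independent bound for general orthogonal modes.

Here, we prove such a bound for a class of history-dependent selection problems, which we call *balancing trees*. We then construct a balancing tree from any non-expansive system that has a lossless part and whose average matrix is Schur stable. Together with lower bounds, this gives Theorem 9, which is summarised in Table 1. A case study on load balancing exhibits bounded, logarithmic, square-root and linear growth.

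| Non-expansive modes | No preview | Long finite preview | Infinite preview |
|---|---|---|---|
| no lossless part | $O(1)$ | $O(1)$ | $O(1)$ |
| non-resonant, irreducible | $\Theta(T)$ | $O(1)$ | $O(1)$ |
| non-resonant, multiplicity-free | $\Theta(T)$ | $O(\log T)$ | $O(1)$ |
| non-resonant, repeated component | $\Theta(T)$ | $\Theta(\sqrt T)$ | $O(1)$ |
| resonant | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T)$ |

*Table 1. Best worst-case peak of the state over $T$ steps. The terms are defined in Section 2. The last four rows assume a nonzero lossless part.*

### 1.1 Notation

We write $\mathbb N_q=\{1,\dots,q\}$. Vector norms are Euclidean, matrix norms are induced, $\mathbb B$ is the closed unit ball, and $d(z,F)$ is the distance from $z$ to $F$.

A *body* is a nonempty compact convex set $Z=-Z$, possibly with empty interior. Its support function is $h_Z(\theta)=\max_{z\in Z}\langle\theta,z\rangle$. For a finite set $S$, we have $Z\subseteq\operatorname{conv}S$ if and only if, for every $\theta$, some $s\in S$ satisfies $\langle\theta,s\rangle\ge h_Z(\theta)$.

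A *word* is a finite switching sequence $\omega=(\sigma_1,\dots,\sigma_k)$. Its length is $|\omega|=k$, and $A_\omega=A_{\sigma_k}\cdots A_{\sigma_1}$. The word $\alpha\beta$ is $\alpha$ followed by $\beta$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the system and on the preview length.

## 2. Model Class and Preliminaries

Consider the system

$$x(k+1)=A_{\sigma(k)}x(k)+w(k),\qquad x(0)=0,\tag{1}$$

where $x(k)\in\mathbb R^n$, the mode $\sigma(k)\in\mathbb N_q$ is the decision variable, and $w(k)\in\mathbb W$. The set $\mathbb W$ is compact and has the origin in its interior.

As a standing assumption, the modes are *non-expansive*: there is $P\succ0$ with $A_\sigma^\top PA_\sigma\preceq P$ for all $\sigma$. We use coordinates in which $P=I$, so that $\|A_\sigma\|\le1$, and we fix $\rho>0$ with $\rho\mathbb B\subseteq\mathbb W$. The modes may be singular.

**Definition 1. (Switching law with preview.)** A switching law has *preview* $p\in\{0,1,\dots,\infty\}$ if $\sigma(k)$ is a function of the values $w(t)$ with $t<k+p$. The *peak function* is

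$$M_p(T)=\inf_{\text{laws with preview }p}\ \sup_{w}\ \max_{k\le T}\|x(k)\|.$$

State feedback laws have preview $0$. The peak is non-increasing in $p$, and non-expansiveness gives $M_p(T)=O(T)$.

**Definition 2. (Robust control invariant set, RCIS, with preview.)** A compact set $\Omega\subset\mathbb R^n\times\mathbb W^p$ is a *RCIS with preview $p$* if, for every $(x,w_0,\dots,w_{p-1})\in\Omega$, there is $\sigma\in\mathbb N_q$ such that

$$(A_\sigma x+w_0,w_1,\dots,w_p)\in\Omega\quad\text{for all }w_p\in\mathbb W.$$

For $p=\infty$, the list is simply shifted, and $\mathbb W^\infty$ has the product topology. The set is *anchored* if it contains $\{0\}\times\mathbb W^p$.

For $p=0$, this is a RCIS in the sense of Anderson et al. (2025).

**Remark 1.** An anchored RCIS with preview $p$ exists if and only if some law with preview $p$ keeps $\|x(k)\|$ bounded uniformly in $k$ and $w$. An anchored RCIS clearly provides such a law. Conversely, given such a law, take the closure of the set of all tuples $(x(k),w(k),\dots,w(k+p-1))$ that occur under it. Invariance passes to the closure because there are finitely many modes.

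We do not prescribe the size of $\Omega$. By linearity, its existence means that any given neighbourhood of the origin can be respected as a state constraint once $\mathbb W$ is scaled down enough.

**Definition 3. (Lossless subspace.)** The *lossless subspace* is $U=\{x:\|A_\omega x\|=\|x\|\text{ for all words }\omega\}$.

It is a subspace, being the intersection of the kernels of the matrices $I-A_\omega^\top A_\omega\succeq0$.

**Proposition 1.** *Both $U$ and $U^\perp$ are invariant under every mode, and $Q_\sigma:=A_\sigma|_U$ is orthogonal. There is a word $\omega^*$ with $\|A_{\omega^*}|_{U^\perp}\|<1$.*

*Proof.* By definition, $A_\sigma$ maps $U$ isometrically into $U$, hence onto $U$. Since $A_\sigma^\top A_\sigma x=x$ on $U$, we get $A_\sigma^\top U=U$, and so $A_\sigma U^\perp\subseteq U^\perp$.

Choose $\omega^*$ to minimise the dimension of the subspace $N_\omega=\{x\in U^\perp:\|A_\omega x\|=\|x\|\}$. If $0\ne x\in N_{\omega^*}$, then $A_{\omega^*}x\notin U$, so some word $\alpha$ shortens it. Then $N_{\omega^*\alpha}\subsetneq N_{\omega^*}$, a contradiction. $\square$

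**Definition 4. (Resonance.)** System (1) is *resonant* if there are $v\in\mathbb C^n\setminus\{0\}$ and $\lambda\in\mathbb C$, $|\lambda|=1$, such that $A_\sigma v=\lambda v$ for all $\sigma$.

**Remark 2.** The system is non-resonant if and only if $\bar A=\frac1q\sum_\sigma A_\sigma$ is Schur stable. Indeed, $\|\bar A\|\le1$. If $\bar Av=\lambda v$ with $|\lambda|=1$, strict convexity of the norm forces all the vectors $A_\sigma v$ to coincide. The converse is immediate.

The next object describes how two switching sequences of equal length can differ on $U$.

**Definition 5. (Relative algebra.)** For $U\ne\{0\}$, the *relative algebra* is $\mathcal A=\operatorname{span}\{Q_\alpha^\top Q_\beta:|\alpha|=|\beta|\}$. We also set $\mathcal L_k=\operatorname{span}\{Q_\omega:|\omega|=k\}$.

**Proposition 2.** *There is $m\le n^2$ such that, for all $k\ge m$,*

$$\mathcal L_kQ_\beta=\mathcal L_{k+|\beta|}\ \text{ for all }\beta,\qquad Q_\alpha\mathcal A=\mathcal L_k\ \text{ for }|\alpha|=k.\tag{2}$$

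*Moreover, $\mathcal A$ contains $I$ and is closed under products and transposition.*

*Proof.* Since $\mathcal L_kQ_1\subseteq\mathcal L_{k+1}$, the dimensions are non-decreasing, and $\mathcal L_{m+1}=\mathcal L_mQ_1$ for some $m\le n^2$. Then $\mathcal L_{m+2}=\sum_\sigma Q_\sigma\mathcal L_mQ_1=\mathcal L_{m+1}Q_1$. By induction, the dimension is constant from $m$ on, which gives the first identity.

For $|\alpha|=k\ge m$ and $|\beta|=m$, the same dimension count gives $Q_\alpha\mathcal L_m=\mathcal L_{k+m}=\mathcal L_kQ_\beta$. Hence $Q_\alpha^\top\mathcal L_k=\mathcal L_mQ_\beta^\top$ depends neither on $\alpha$ nor on $k$. This space lies in $\mathcal A$. It also contains every generator $Q_\alpha^\top Q_{\alpha'}$ of $\mathcal A$, because appending a common suffix to $\alpha$ and $\alpha'$ leaves the generator unchanged. This proves the second identity.

Finally, $Q_\alpha^\top Q_{\alpha'}\mathcal A=Q_\alpha^\top\mathcal L_k=\mathcal A$ for $|\alpha|=|\alpha'|=k\ge m$, so $\mathcal A$ is closed under products. The other claims follow from the definition. $\square$

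Since $\mathcal A$ is closed under transposition, $U$ is an orthogonal sum $V_1\oplus\dots\oplus V_D$ of minimal nonzero $\mathcal A$-invariant subspaces, called *components*. Two components are *equivalent* if some linear isomorphism $E$ between them commutes with $\mathcal A$. In that case the eigenspaces of $E^\top E$ are invariant, so $E$ can be scaled to an isometry.

We call the system *irreducible* if $D=1$, and *multiplicity-free* if no two components are equivalent. Otherwise, it has a *repeated component*. These properties do not depend on the chosen decomposition.

## 3. Balancing Trees for Set Invariance

We consider rooted trees in which every node has finitely many children and all maximal paths have the same length $J\le\infty$. An edge that leaves a node of depth $j-1$ has *level* $j$. Every edge carries a vector, called a *move*. The *displacement* of a path is the sum of its moves, and its *excursion* is the largest norm of a partial sum.

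**Definition 6. (Balancing tree.)** Let $c\in(0,1]$. The tree is *$c$-balancing* if there are bodies $Z_0,Z_1,\ldots\subseteq\mathbb B$ such that, for every level $j$, the set $S(v)$ of moves leaving any node $v$ of depth $j-1$ satisfies

$$cZ_j\subseteq\operatorname{conv}S(v)\subseteq Z_{j-1}+Z_j.\tag{3}$$

**Remark 3.** The moves may depend on the whole history, but the bodies depend only on the level. The weaker condition $0\in\operatorname{conv}S(v)$ would not bound the excursion. If $S(v)=\{\pm u\}$, with $u$ a unit vector orthogonal to the current displacement, then every path has excursion $\sqrt J$; this is Spencer's adversary. The classical problem of signing vectors $w_j$ corresponds to $Z_j=[-w_j,w_j]$ and $c=1$.

We first show that a long block of levels can be crossed accurately and without bias.

**Proposition 3.** *In a $c$-balancing tree, let $0<\delta\le c/2$ and $N\ge24/\delta^3$. Let $v$ have depth $a\le J-N$, and set $Y=Z_{a+1}+\dots+Z_{a+N}$. For every $u\in\frac c2Y$, there is a random path of length $N$ from $v$ whose displacement $\Delta$ has mean $u$ and always satisfies $\|\Delta-u\|\le3\delta N$.*

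*Proof.* By separation, it suffices to find, for each $\theta$, one path with $\|\Delta-u\|\le3\delta N$ and $\langle\theta,\Delta-u\rangle\ge0$.

Write $u=\sum u_j$ with $u_j\in\frac c2Z_j$, and let $\zeta_j$ maximise $\langle\theta,\cdot\rangle$ on $Z_j$. Then $u_j+\delta\zeta_j\in cZ_j$. Denote by $\eta_j$ the move taken at level $j$ minus $u_j+\delta\zeta_j$. By (3), we can choose the first move so that $\langle\theta,\eta_{a+1}\rangle\ge0$, and each later move at random so that $\eta_j$ has conditional mean zero.

Let $H=\eta_{a+2}+\dots+\eta_{a+N}$. Moves have norm at most $2$, so $\mathbb E\|H\|^2\le4N$. Hence the event $\mathcal E=\{\|H\|\le\delta N\}$ fails with probability at most $\varepsilon:=4/(\delta^2N)\le\delta/6$.

Since $\eta_j\in Z_{j-1}+2Z_j$, we always have $H\in3Y$. Together with $\mathbb EH=0$, this gives

$$\mathbb E[\langle\theta,H\rangle\mid\mathcal E]\ge-\frac{3\varepsilon}{1-\varepsilon}\,h_Y(\theta)\ge-\delta h_Y(\theta).$$

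Take an outcome in $\mathcal E$ with $\langle\theta,H\rangle\ge-\delta h_Y(\theta)$. For this path,

$$\Delta-u=\delta\sum_j\zeta_j+\eta_{a+1}+H.$$

Each of the three terms has norm at most $\delta N$. Their inner products with $\theta$ are at least $\delta h_Y(\theta)$, $0$ and $-\delta h_Y(\theta)$, respectively. $\square$

We can now bound the excursion independently of the depth.

**Proposition 4.** *For all $n$ and $c$, there is $C(n,c)$ such that every $c$-balancing tree in $\mathbb R^n$ has a maximal path from the root with excursion at most $C(n,c)$.*

*Proof.* By König's lemma, we may assume $J<\infty$. Call the tree *$(\kappa,r)$-thick* if each of $Z_1,\dots,Z_J$ contains a centred $\kappa$-dimensional disc of radius $r\in(0,1]$. We prove, by downward induction on $\kappa$, that $(\kappa,r)$-thick trees admit a bound depending only on $n,c,\kappa,r$. This suffices, because every tree is $(0,1)$-thick.

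For $\kappa=n$, we use the greedy rule of Blackwell (1956). If $y$ is the current displacement, choose a move $\Delta$ with $\langle y,\Delta\rangle\le-cr\|y\|$. Then $\|y+\Delta\|^2\le\|y\|^2-2cr\|y\|+4$, so the excursion is at most $2/(cr)+2$.

Let $\kappa<n$. We merge levels so as to obtain a tree that is thick in one more dimension.

**Step 1: blocks.** Set $s=r/n$, $\delta=cs/12$ and $N=\lceil24/\delta^3\rceil$. Cut the levels into blocks of length $N$, leaving fewer than $N$ levels at the end, and measure displacements in units of $N$. Let $Y_i\subseteq\mathbb B$ be the Minkowski average of the bodies in block $i\ge1$, and let $Y_0=Z_0/N$.

Every displacement $\Delta_i$ across block $i$ lies in $Y_{i-1}+2Y_i$. By Proposition 3, any mean in $\frac c2Y_i$ can be realised, from any starting node, with error at most $3\delta$.

Let $\Pi$ be the average of the orthogonal projectors onto the spans of the $N$ discs in block $i$. Then $r\Pi\mathbb B\subseteq Y_i$. The eigenvalues of $\Pi$ lie in $[0,1]$ and sum to $\kappa$, so the largest $\kappa$ of them are at least $1/n$. Hence $Y_i\supseteq s\mathbb B\cap F_i$ for a $\kappa$-dimensional subspace $F_i$. Let $P_i$ be the orthogonal projector onto $F_i$.

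**Step 2: groups.** For $i\ge2$, set

$$\tau_i=\max\{d(z,F_i):z\in Y_{i-2}\cup Y_{i-1}\}\le1.$$

Cut the blocks into consecutive groups $[a,b]$, ending each group as soon as $\sum_{i=a+2}^b\tau_i\ge1$. The last group may be incomplete. In every group, this sum is at most $2$. Associate with the group the body

$$Z'=\Big\{\sum_{i=a}^bu_i:\ u_i\in Y_i,\ \Big\|\sum_{i=a}^tu_i\Big\|\le1\text{ for }a\le t\le b\Big\}.$$

It lies in $\mathbb B$ and contains $Y_a,\dots,Y_b$. Call a path across the group *tame* if $\|\sum_{i=a}^t\Delta_i\|\le9$ for $a\le t\le b$. We claim that, from any starting node, the set $S'$ of displacements of tame paths satisfies

$$\tfrac c4Z'\subseteq\operatorname{conv}S'\subseteq Y_{a-1}+11Z'.\tag{4}$$

For the first inclusion, take $u_a,\dots,u_b$ as in the definition of $Z'$. Cross the blocks at random by Proposition 3, and let $\eta_i$ be the difference between $\Delta_i$ and its prescribed conditional mean. Prescribe the mean $\frac c4u_i$ for $i\le a+1$, and the mean $\frac c4u_i-P_i\eta_{i-1}$ for $i\ge a+2$. These means lie in $\frac c2Y_i$, because $\|\eta_{i-1}\|\le3\delta=cs/4$. For $t>a$, we obtain

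$$\sum_{i=a}^t\Delta_i=\frac c4\sum_{i=a}^tu_i+\eta_a+\eta_t+\sum_{i=a+2}^t(I-P_i)\eta_{i-1}.$$

Since $\eta_{i-1}\in Y_{i-2}+3Y_{i-1}$, we have $\|(I-P_i)\eta_{i-1}\|\le4\tau_i$. The right-hand side therefore has norm at most $\frac14+6\delta+8<9$, and the same bound holds for $t=a$. The path is thus always tame. Its mean displacement is $\frac c4\sum u_i$, because $\mathbb E\eta_i=0$.

For the second inclusion, take a tame path and write $\Delta_i=\Delta_i'+\Delta_i''$, with $\Delta_i'\in Y_{i-1}$ and $\Delta_i''\in2Y_i$. Set $\Delta'_{b+1}=0$ and $u_i=\Delta_i''+\Delta'_{i+1}\in3Y_i$. Then

$$\sum_{i=a}^tu_i=\sum_{i=a}^t\Delta_i-\Delta_a'+\Delta_{t+1}'$$

has norm at most $11$. Hence the displacement $\Delta_a'+\sum_{i=a}^bu_i$ lies in $Y_{a-1}+11Z'$, and (4) is proved.

Now form a new tree whose edges are the tame paths across complete groups, and whose moves are their displacements divided by $11$. Take $Y_0$ as its initial body. Since $Y_{a-1}$ lies in the body of the preceding group, (4) shows that the new tree is $(c/44)$-balancing.

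**Step 3: thickness.** Fix a complete group. For $a+2\le i\le b$, let $\zeta_i\in Y_{i-2}\cup Y_{i-1}$ attain $\tau_i$, and set $e_i=(I-P_i)\zeta_i$.

Given signs $\epsilon_i$, assign $\epsilon_i\zeta_i$ to a block, $i-2$ or $i-1$, whose body contains it, and assign $-\epsilon_iP_i\zeta_i\in s^{-1}Y_i$ to block $i$. The total assigned to block $l$ lies in $(2+s^{-1})Y_l$. The total assigned to the blocks up to $t$ is $\sum_{i\le t}\epsilon_ie_i$ plus at most two vectors $\epsilon_i\zeta_i$, so its norm is at most $4$. Therefore,

$$\frac s4\sum_i\epsilon_ie_i\in Z'\quad\text{for all signs }\epsilon_i.\tag{5}$$

We claim that, for every $\kappa$-dimensional subspace $F$, some point of $Z'$ is at distance at least $s/(8n)$ from $F$. We may assume that $Z'$ lies within distance $s/2$ of $F$. Let $P_F$ be the orthogonal projector onto $F$. As $Z'\supseteq s\mathbb B\cap F_i$, we get $\|(I-P_F)P_i\|\le\frac12$. The two subspaces have equal dimension, so also $\|P_F(I-P_i)\|\le\frac12$. Hence $d(e_i,F)\ge\tau_i/2$, and $\sum_id(e_i,F)\ge\frac12$.

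Some vector $\theta$ of an orthonormal basis of $F^\perp$ then satisfies $\sum_i|\langle\theta,e_i\rangle|\ge1/(2n)$. The claim follows from (5), with $\epsilon_i$ the sign of $\langle\theta,e_i\rangle$.

By the theorem of John (1948), the span of $Z'$ contains a centred ellipsoid $\mathcal O$ with $\mathcal O\subseteq Z'\subseteq\sqrt n\,\mathcal O$. Apply the claim to the span of the $\kappa$ longest axes of $\mathcal O$. It shows that the next semi-axis has length at least $s/(8n^{3/2})$. The new tree is thus $(\kappa+1,\,s/(8n^{3/2}))$-thick.

By induction, the new tree has a maximal path with excursion at most some $C'$ depending only on $n,c,\kappa,r$. Continue it with a tame path across the incomplete group, and arbitrarily across the remaining levels. In the original units, the excursion is at most $N(11C'+9+2)$. $\square$

### 3.1 Construction of a balancing tree

In this subsection, system (1) is non-resonant and $U\ne\{0\}$. We first find words whose lossless parts average exactly to zero.

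**Proposition 5.** *There are a length $\ell\ge\max\{m,1\}$, a set $\Sigma$ of words of length $\ell$, and probabilities $\pi_\omega>0$, $\omega\in\Sigma$, such that:*

**(i)** *$\|A_\omega|_{U^\perp}\|<1$ for all $\omega\in\Sigma$;*

**(ii)** *the matrices $Q_\omega$, $\omega\in\Sigma$, span $\mathcal L_\ell$;*

**(iii)** *$\sum_\omega\pi_\omega Q_\omega=0$.*

*Proof.* Choose $K$ such that every $B\in\mathcal L_m$ is a combination of the $Q_\beta$, $|\beta|=m$, with coefficients of modulus at most $K\|B\|$. The matrix $\bar Q=\bar A|_U$ is Schur stable, so $K\|\bar Q^{m+t}\|<q^{-m}$ for some $t\ge1$.

For $|\alpha|=t$, identity (2) gives $\bar Q^{m+t}Q_\alpha^\top\in\mathcal L_m$. Hence

$$\bar Q^{m+t}=\sum_{|\beta|=m}\gamma_{\alpha\beta}Q_\beta Q_\alpha,\qquad|\gamma_{\alpha\beta}|<q^{-m}.$$

Let $\Sigma$ consist of the words $\omega^*\alpha\beta$ with $|\alpha|=t$ and $|\beta|=m$. Give them probabilities proportional to $q^{-t}(q^{-m}-\gamma_{\alpha\beta})>0$. Property (i) follows from Proposition 1, and (ii) follows from (2). The sum in (iii) is a multiple of $(\bar Q^{m+t}-\bar Q^{m+t})Q_{\omega^*}=0$. $\square$

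**Proposition 6.** *There are $c\in(0,1]$ and $\Lambda>0$ such that every uncertainty sequence determines an infinite $c$-balancing tree in $U$ with the following properties.*

**(i)** *An edge of level $j$ specifies the modes at times $(j-1)\ell,\dots,j\ell-1$. The bodies and moves up to level $j$ depend only on the values $w(t)$ with $t<(j+2)\ell$.*

**(ii)** *If $y_j$ is the displacement of a path from the root after $j$ levels, the corresponding trajectory satisfies $\|x(k)\|\le\Lambda(1+\|y_j\|)$ for $j\ell\le k<(j+1)\ell$.*

**(iii)** *$BZ_j\subseteq Z_j$ for all $B\in\mathcal A$ with $\|B\|\le1$.*

*Proof.* After rescaling the state, we may assume $\ell\max_{w\in\mathbb W}\|w\|\le\frac16$. Apply words $\omega_0,\omega_1,\ldots\in\Sigma$ in succession. The component $x_j$ of $x(j\ell)$ in $U$ obeys

$$x_{j+1}=Q_{\omega_j}x_j+f_j(\omega_j),$$

where the function $f_j$ is determined by $w(j\ell),\dots,w((j+1)\ell-1)$, and $\|f_j\|\le\frac16$.

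We remove the mean of the forcing by a telescoping term, as in the martingale method of Gordin (1969). Set

$$r_j=\sum_\omega\pi_\omega Q_\omega^\top f_j(\omega),\qquad\xi_j(\omega)=Q_\omega^\top\big(f_j(\omega)+r_{j+1}\big)-r_j.$$

Then $\|\xi_j\|\le\frac12$, and $\sum_\omega\pi_\omega\xi_j(\omega)=0$ by Proposition 5(iii). With $G_j=Q_{\omega_{j-1}}\cdots Q_{\omega_0}$ and $z_j=G_j^\top(x_j+r_j)$, we have

$$z_{j+1}=z_j+G_j^\top\xi_j(\omega_j).$$

In the tree, each word is chosen together with a *provisional* word for the next period. Fix $\nu_0\in\Sigma$, and let the edges of level $j$ leaving a node be all the pairs $(\omega_{j-1},\nu_j)\in\Sigma^2$. Only $\omega_{j-1}$ is applied to the system. The move is the increment of $z_j+\frac12G_j^\top\xi_j(\nu_j)$, namely

$$\Delta=G_{j-1}^\top\Big[\xi_{j-1}(\omega_{j-1})-\tfrac12\xi_{j-1}(\nu_{j-1})\Big]+\tfrac12G_j^\top\xi_j(\nu_j).\tag{6}$$

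The bodies are

$$Z_j=\operatorname{conv}\big\{2BQ_1^{-j\ell}\xi_j(\omega):B\in\mathcal A,\ \|B\|\le1,\ \omega\in\Sigma\big\}\subseteq\mathbb B.$$

Properties (i) and (iii) hold by construction. For (ii), note that $z_j-y_j$ and $r_j$ are uniformly bounded. The component of $x(j\ell)$ in $U^\perp$ is bounded by Proposition 5(i), and the norm of the state grows by at most $\frac16$ within a period.

It remains to verify (3). The matrix $G_j^\top Q_1^{j\ell}$ is an orthogonal element of $\mathcal A$, so $G_j^\top\xi_j(\omega)\in\frac12Z_j$. By (6), every move of level $j$ lies in $Z_{j-1}+Z_j$.

For the other inclusion, fix a node of depth $j-1$ and a vector $\theta$. Set

$$g(\omega,\nu)=\big\langle\theta,(Q_\omega G_{j-1})^\top\xi_j(\nu)\big\rangle,\qquad g^*=\max_{\omega,\nu}|g(\omega,\nu)|,\qquad\pi_*=\min_\omega\pi_\omega.$$

Let $B\in\mathcal A$ with $\|B\|\le1$. By (2), the matrix $Q_1^{j\ell}B^\top G_{j-1}^\top$ lies in $\mathcal L_\ell$, and its norm is at most $1$. By Proposition 5(ii), it equals $\sum_\omega\gamma_\omega Q_\omega$ with $\sum|\gamma_\omega|\le K'$, where $K'$ depends only on the modes and on $\Sigma$. Thus $BQ_1^{-j\ell}=\sum_\omega\gamma_\omega(Q_\omega G_{j-1})^\top$, and

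$$h_{Z_j}(\theta)\le2K'g^*.\tag{7}$$

Draw $\omega_{j-1}$ at random: with probability $\frac12$ take $\nu_{j-1}$, and otherwise sample from $\pi$. The bracket in (6) then has mean zero. Next, choose $\nu_j$ to maximise $g(\omega_{j-1},\cdot)$. Since $g(\omega,\cdot)$ has mean zero under $\pi$,

$$\max_\nu g(\omega,\nu)\ge\pi_*\max_\nu|g(\omega,\nu)|\ge0.$$

Every word is drawn with probability at least $\pi_*/2$, so $\mathbb E\langle\theta,\Delta\rangle\ge\pi_*^2g^*/4$. In view of (7), condition (3) holds with $c=\min\{1,\pi_*^2/(8K')\}$. $\square$

### 3.2 Finite and infinite preview

Proposition 4 uses the whole tree. A rule that selects the edge of level $j$ from the data up to level $j$ is instead a law with preview $3\ell$, by Proposition 6(i).

**Proposition 7.** *Let system (1) be non-resonant, with $U\ne\{0\}$. There is a law with preview $3\ell$ for which $\|x(k)\|=O(\sqrt k)$, uniformly in $w$. The bound can be improved to $O(\log k)$ if the system is multiplicity-free, and to $O(1)$ if it is irreducible.*

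*Proof.* By Proposition 6(ii), it suffices to bound $y_j$. By (3), there is always a move with $\langle y_{j-1},\Delta\rangle\le0$. Choosing it gives $\|y_j\|^2\le4j$.

Let the system be multiplicity-free, and let $\Pi_i$ be the orthogonal projector onto $V_i$. By Schur's lemma, every matrix commuting with $\mathcal A$ preserves each component, and so commutes with $\Pi_i$. A matrix algebra that contains $I$ and is closed under transposition equals its double commutant. Hence $\Pi_i\in\mathcal A$.

For unit vectors $u,u'\in V_i$, the maximum of $\langle u',Bu\rangle$ over $B\in\mathcal A$, $\|B\|\le1$, is positive, because $\mathcal Au=V_i$. By compactness, it is at least some $\gamma\in(0,1]$.

Set $b_{j,i}=\max_{z\in Z_j}\|\Pi_iz\|\le1$. Proposition 6(iii) gives $h_{Z_j}(\theta)\ge\gamma b_{j,i}\|\Pi_i\theta\|$ for every $i$. With $c'=c\gamma/D$, it follows that, at any node of depth $j-1$ and for any $\theta$, some move satisfies

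$$\langle\theta,\Delta\rangle\le-c'\sum_ib_{j,i}\|\Pi_i\theta\|.\tag{8}$$

Moreover, every move of level $j$ satisfies $\|\Pi_i\Delta\|\le b_{j-1,i}+b_{j,i}\le2$.

We use a weighted form of the hyperbolic cosine potential of Spencer (1977). Set $\lambda=c'/16$, $\mu=4\lambda^2$, $\varphi_i(y)=\cosh(\lambda\|\Pi_iy\|)$ and

$$\Psi_j=\sum_i(1+\mu b_{j,i})\,\varphi_i(y_j).$$

We have $\|\nabla\varphi_i\|\ge\lambda(\varphi_i-1)$ and $\nabla^2\varphi_i\preceq\lambda^2\varphi_i\Pi_i$. Along a move, $\varphi_i$ changes by a factor of at most $e^{2\lambda}<2$. Writing $y=y_{j-1}$, Taylor's formula gives

$$\varphi_i(y+\Delta)\le\varphi_i(y)+\langle\nabla\varphi_i(y),\Delta\rangle+2\lambda^2(b_{j-1,i}+b_{j,i})\,\varphi_i(y).$$

Multiply by $1+\mu b_{j,i}\le2$ and sum over $i$. Choose the move by (8), with $\theta=\sum_i(1+\mu b_{j,i})\nabla\varphi_i(y)$. The terms in $b_{j-1,i}$ cancel against those of $\Psi_{j-1}$. Since $c'\lambda=4\mu$, we obtain

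$$\Psi_j-\Psi_{j-1}\le2\mu\sum_ib_{j,i}\big(2-\varphi_i(y)\big)\le D.$$

Hence $\Psi_j\le D(j+2)$, and $\|y_j\|=O(\log j)$.

If $D=1$, the potential can increase only when $\varphi_1(y)<2$, in which case $\Psi_{j-1}<4$. Thus $\Psi_j\le5$ for all $j$. $\square$

Lower bounds for a finite preview $p\ge1$ come from isolated pulses. Let $w$ vanish except for

$$w(ip-1)=Q_1^{ip}u_i,\qquad u_i\in U,\quad\|u_i\|\le\rho,\quad i\ge1.$$

Let $\hat G_i$ be the product of the matrices $Q_{\sigma(k)}$ for $k<ip$, and set $\hat z_i=\hat G_i^\top x(ip)$. Then $\|\hat z_i\|=\|x(ip)\|$ and

$$\hat z_i=\hat z_{i-1}+B_iu_i,\qquad B_i=\hat G_i^\top Q_1^{ip}\in\mathcal A.\tag{9}$$

The modes at times $k<(i-1)p$ do not depend on $u_i$. Against a given law, the pulse $u_i$ can therefore be chosen knowing $\hat z_{i-1}$, and knowing a list of at most $q^p$ orthogonal matrices that contains $B_i$.

**Proposition 8.** *The following bounds hold for system (1).*

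**(i)** *If $U\ne\{0\}$, then $M_0(T)\ge\rho T$.*

**(ii)** *If the system is resonant, then $M_\infty(T)\ge\rho T/2$.*

**(iii)** *If it has a repeated component, then for every finite $p\ge1$ there is $\gamma_p>0$ with $M_p(T)\ge\rho\gamma_p\sqrt{\lfloor T/p\rfloor}$.*

*Proof.* (i) Once $\sigma(k)$ is chosen, take $w(k)\in U$ of norm $\rho$ and aligned with $Q_{\sigma(k)}x(k)$.

(ii) Take a unit vector $v$ as in Definition 4. Since $\|A_\sigma\|\le1$, expanding $\|A_\sigma^\top v-\bar\lambda v\|^2$ gives $A_\sigma^\top v=\bar\lambda v$. If $\lambda$ is real, we take $v$ real. Otherwise, $\lambda v^\top v=v^\top A_\sigma v=\bar\lambda v^\top v$ forces $v^\top v=0$. In both cases, $\|\operatorname{Re}(\lambda^kv)\|^2\ge\frac12$ for all $k$. With $w(k)=\rho\operatorname{Re}(\lambda^{k+1}v)$, every switching sequence gives

$$\operatorname{Re}\big(\lambda^{-T}v^*x(T)\big)=\rho\sum_{k=1}^T\|\operatorname{Re}(\lambda^kv)\|^2\ge\rho T/2.$$

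(iii) Let $E:V_1\to V_2$ be an isometry that commutes with $\mathcal A$. Identify $X_1+EX_2\in V_1\oplus V_2$ with the two-column matrix $X=[X_1\ X_2]$, whose induced norm is at most the norm of the vector.

For any $q^p$ unit vectors in $V_1$, some unit vector of $V_1$ is orthogonal to none of them. By compactness, it can be chosen so that all these inner products have modulus at least a constant $\gamma_p>0$.

Let $X$ represent $\hat z_{i-1}$. Take unit vectors $e\in V_1$ and $b\in\mathbb R^2$ with $X^\top e=\|X\|b$, and a unit vector $b'\perp b$. Choose a unit vector $u\in V_1$ with $|\langle B^\top e,u\rangle|\ge\gamma_p$ for all possible values $B$ of $B_i$. Apply the pulse represented by $\rho\,ub'^\top$. By (9), the next matrix is $X^+=X+\rho B_iu\,b'^\top$, and

$$\|X^+\|^2\ge\|(X^+)^\top e\|^2=\|X\|^2+\rho^2\langle e,B_iu\rangle^2\ge\|X\|^2+\rho^2\gamma_p^2.$$

Iterating over the first $\lfloor T/p\rfloor$ pulses proves the claim. $\square$

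**Theorem 9.** *Consider system (1), with non-expansive modes and with $\mathbb W$ compact and containing the origin in its interior.*

**(a)** *An anchored RCIS without preview exists if and only if $U=\{0\}$. Otherwise, $M_0(T)=\Theta(T)$.*

**(b)** *An anchored RCIS with infinite preview exists if and only if $\frac1q\sum_\sigma A_\sigma$ is Schur stable. Otherwise, $M_p(T)=\Theta(T)$ for all $p\le\infty$.*

**(c)** *If $\frac1q\sum_\sigma A_\sigma$ is Schur stable and $U\ne\{0\}$, there is $p_0$ such that, for every finite $p\ge p_0$:*

- *if the system has a repeated component, then $M_p(T)=\Theta(\sqrt T)$, so no finite preview admits an anchored RCIS;*
- *if the system is multiplicity-free, then $M_p(T)=O(\log T)$;*
- *if the system is irreducible, then an anchored RCIS with preview $p$ exists.*

*Proof.* We use Remarks 1 and 2 and the bound $M_p(T)=O(T)$. If $U=\{0\}$, repeating the word $\omega^*$ keeps the state bounded. With Proposition 8(i), this proves (a).

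For (b), the resonant case is Proposition 8(ii), and the case $U=\{0\}$ follows from (a). In the remaining case, apply Proposition 4 to the tree that Proposition 6 associates with $w$. The resulting switching sequence gives $\|x(k)\|\le\Lambda(1+C(n,c))$ for all $k$, and this bound does not depend on $w$.

Statement (c) follows from Propositions 7 and 8(iii), with $p_0=3\ell$. $\square$

**Remark 4.** In this class, preview can create invariance but not attractivity. If $U\ne\{0\}$ and $w\equiv0$, the norm of the lossless component is constant under every switching sequence. No compact set can then attract a full neighbourhood of itself in $\mathbb R^n$.

**Remark 5.** The constant in Proposition 4 is far larger than the bound $2n$ of Bárány and Grinberg, and we have not optimised $p_0$. Theorem 9 concerns existence and growth rates, and gives no useful estimate of the size of the invariant set.

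The next two examples illustrate the role of the components.

**Example 1.** Take the four modes $\operatorname{diag}(\pm1,\pm1)$ and $\mathbb W=[-1,1]^2$. The coordinate axes are inequivalent components. With preview $1$, each coordinate of $A_\sigma x$ can be given the sign opposite to that of $w$, so $[-1,1]^2\times\mathbb W$ is an anchored RCIS. Irreducibility is therefore not necessary for boundedness with finite preview. If only the modes $\pm I$ are kept, the axes become equivalent, and we recover the classical rates: $\sqrt T$ online and $O(1)$ offline.

**Example 2.** Let $R_1=I_3$, and let $R_2$ and $R_3$ be rotations by one radian about two orthogonal axes. They generate an infinite non-commutative group and have no common invariant line, so they act irreducibly on $\mathbb R^3$. The system with these modes is non-resonant, and a finite preview keeps it bounded.

Now let one switching signal drive $L\ge2$ copies with separate uncertainties, so that $A_\sigma=I_L\otimes R_\sigma$. The peak has order $\sqrt T$ for every long finite preview. With infinite preview, it is bounded for each $L$.

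## 4. Case Study: Load Balancing on a Ring

Consider $L$ storage cells on a ring that turns past $L$ fixed stations. At each step, every station adds or removes an uncertain bounded amount. The controller can hold the ring ($A_1=I$) or advance it by one position ($A_2=S$, the cyclic shift).

On $\mathbb R^L$ the system is resonant, since switching has no effect on the total load. We therefore study the imbalance, which evolves in the subspace of vectors with zero sum. We assume that the projected uncertainty set is a neighbourhood of the origin in this subspace.

On this subspace the system is lossless, and it is non-resonant because $S$ fixes no nonzero vector. By Theorem 9, the worst-case imbalance grows linearly under feedback and can be kept bounded under infinite preview.

Since the identity is a mode, $\mathcal A$ is spanned by the powers of $S$. The components are the real Fourier subspaces, which are inequivalent because $S$ has distinct eigenvalues. For a long finite preview, Theorem 9 gives the following.

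- For a single ring, the peak is $O(\log T)$. It is bounded for $L=2$ and $L=3$, where there is only one component.
- For two identical rings on a common shaft, every component is repeated, and the peak is $\Theta(\sqrt T)$.
- For a single ring with a third mode that exchanges two adjacent cells, $\mathcal A$ contains all permutations. The system is then irreducible, and the peak is bounded for each $L\ge2$.

The logarithmic bound cannot be improved in general.

**Proposition 10.** *For the imbalance of a single ring with $L=5$ and modes $I$ and $S$, we have $M_p(T)=\Theta(\log T)$ for every finite $p\ge p_0$.*

*Proof.* Only the lower bound remains. The discrete Fourier transform identifies the state space isometrically with $\mathbb C^2$, with $S=\operatorname{diag}(\zeta,\zeta^2)$ and $\zeta=e^{2\pi\mathrm i/5}$. Rescale so that $\rho=2$, and use pulses $u_i=(\varepsilon,1)$ with $0<\varepsilon\le1$.

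By (9), a pulse adds $(\zeta^t\varepsilon,\zeta^{2t})$ to $\hat z=(\hat z^{(1)},\hat z^{(2)})$, where the residue $t$ modulo $5$ is selected by the law. Since $\cos(2\pi/5)>0.3$, there are two types of outcome:

1. if $t\in\{0,\pm1\}$, then $\operatorname{Re}\hat z^{(1)}$ increases by at least $0.3\varepsilon$;
2. if $t=\pm2$, then $\operatorname{Re}\hat z^{(1)}$ decreases by at most $\varepsilon$, and $\operatorname{Re}\hat z^{(2)}$ increases by at least $0.3$.

Suppose that a law keeps $\|x(k)\|\le R$ for all $k\le T$ and all $w$. Set $N=\lfloor7R\rfloor+1$. Apply the pulses in rounds. Each round uses $\varepsilon=6^{1-N},6^{2-N},\dots$ and stops at the first outcome of type 1.

Up to time $T$, no round needs more than $N$ pulses, because $N$ consecutive outcomes of type 2 would raise $\operatorname{Re}\hat z^{(2)}$ by more than $2R$. In particular, all the amplitudes used satisfy $\varepsilon\le1$.

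If a round stops at amplitude $\varepsilon$, its earlier amplitudes sum to less than $\varepsilon/5$. The round therefore raises $\operatorname{Re}\hat z^{(1)}$ by at least $0.1\varepsilon\ge0.1\cdot6^{-N}$. At most $10R\,6^N$ rounds can be completed by time $T$, so

$$\lfloor T/p\rfloor\le N\,(10R\,6^N+1).$$

For large $T$, this forces $R$ to be at least a positive constant times $\log T$. $\square$

## 5. Conclusion

For linear switched systems whose modes do not increase a common quadratic norm, the order in which switching and uncertainty are chosen can decide whether a compact invariant set containing the origin exists. Feedback requires a trivial lossless subspace, whereas infinite preview requires only a Schur stable average matrix. For non-resonant systems, a finite preview suffices in the irreducible case and never suffices when a component is repeated.

Two questions remain open. Multiplicity-free systems with several components can have either a bounded peak (Example 1) or a logarithmic one (Proposition 10); we have no test that separates these cases, and do not know whether intermediate rates occur. We also do not know whether the test for infinite preview remains valid when the common norm is not quadratic.
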